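# COVERING MODULO SUBSPACES: MINIMAX REGRET OF LINEAR CONTEXTUAL BANDITS FOR EVERY PARAMETER SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *The Power of Feel-Good Thompson Sampling: A Unified Framework for Linear Bandits* proves a regret bound for any class of parameter sequences. Its leading term is $\sqrt{dT\log N}$, where $d$ is the dimension, $T$ is the horizon and $N$ is a covering number of the class. We replace $d\log N$, up to logarithmic factors, by $\max_k k\,h_k$, where $h_k$ is the metric entropy that remains after fewer than $k$ directions are discarded. The new bound is never worse by more than a constant factor, has no explicit dependence on $d$, and is polynomially smaller for natural classes. It also determines the minimax regret of **every** compact set of stationary parameters against adaptive action sets, up to powers of $\log T$ and an additive $\sqrt T$. Analogous characterizations hold for switching within any compact set and for drifting within any symmetric convex compact set.

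## 1 INTRODUCTION

Many linear bandit models differ only in the constraint they place on the parameters $\theta_1,\dots,\theta_T\in\mathbb R^d$. The paper named above, cited as [FG], treats all such constraints at once. Suppose that the sequence lies in a known class $\mathcal H$ and that mean rewards are linear up to an error $\zeta$. Theorem 5.1 of [FG] gives

$$\mathbb E[\mathrm{Regret}(T)]\le O\Big(\sqrt{dT\log N(\mathcal H,\epsilon)}+T\sqrt d\,(\epsilon+\zeta)\Big),\tag{1}$$

where $N(\mathcal H,\epsilon)$ is the covering number in the norm $\max_t\|\theta_t\|$.

This bound charges all $d$ dimensions for every bit of entropy. Consider a parameter with $\sqrt d$ unrestricted coordinates and at most one nonzero entry among the others. Nearly all of the entropy lies in a small subspace, while nearly all of the dimensions carry little entropy. Bound (1) gives $d^{3/4}\sqrt T$, but we will see that the minimax rate is $\sqrt{dT}$, up to logarithms. This leads to the following question:

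**Which geometric property of a parameter class determines its minimax regret?**

Our answer uses covering modulo a subspace. Let $h_k(\mathcal H,\epsilon)$ be the least metric entropy of $\mathcal H$ when errors in fewer than $k$ prescribed directions per round are ignored. Put

$$\Gamma(\mathcal H,\epsilon)=\max_{k\ge1}k\,h_k(\mathcal H,\epsilon),\qquad \Psi_T(\mathcal H)=\inf_{\epsilon>0}\Big\{T\epsilon+\sqrt{T\,\Gamma(\mathcal H,\epsilon)}\Big\}.\tag{2}$$

**Theorem 1.1** (Upper bound, informal). *For every class $\mathcal H$ there is an algorithm whose guarantee is at least as strong as (1). When $\zeta=0$, its expected regret is $\widetilde O(\Psi_T(\mathcal H))$.*

**Theorem 1.2** (Optimality for every set, informal). *If $\mathcal H$ consists of the constant sequences in an arbitrary compact set, then every algorithm has worst-case expected regret at least $\widetilde\Omega(\Psi_T(\mathcal H))-\sqrt T$.*

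The contributions are:

- An improvement of (1) for arbitrary classes, under the same assumptions.
- A matching lower bound for each stationary class, with extensions to switching and drifting classes.
- Sharp rates for partly sparse parameters, for changes confined to a subspace, and for low-rank matrices.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B$ is the unit ball of $\mathbb R^d$. $P_V$ is the orthogonal projection onto $V$, and $Q^+$ is the pseudoinverse of $Q$. In inequalities, $c$ and $C$ are positive universal constants. Throughout, $\ell=\lceil\log_2(4T)\rceil$. Tildes hide powers of $\log(2dT)$.

## 2 RELATED WORK

**Bounds for General Classes.** The algorithm of [FG] adapts feel-good Thompson sampling (Zhang, 2022), for which Li, Zhao and Gu (2026) give high-probability guarantees. Another approach is EXP4 with a least-squares estimator (Liu, Wei and Zimmert, 2023). Its standard analysis, applied to the greedy policies of a net, gives $O(\sqrt{dT\log N}+T\epsilon)$ when $\zeta=0$. We therefore regard the removal of $\sqrt d$ from the $\epsilon$ term as known. Our improvement concerns the product $d\log N$, which these approaches share. The decision-estimation coefficient (Foster et al., 2021) gives upper and lower bounds for general models, but they are separated by an estimation term such as $\log N$.

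**Structured Parameters.** For $s$-sparse vectors the rate is $\widetilde\Theta(\sqrt{sdT})$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). For $n\times n$ matrices of rank $r$, Lu et al. (2021) prove an upper bound $\widetilde O(\sqrt{n^3rT})$ and a lower bound $\Omega(nr\sqrt T)$. We know of no earlier characterization for arbitrary parameter sets.

**Non-Stationarity and Adaptive Action Sets.** Cheung et al. (2019) prove the lower bound $d^{2/3}T^{2/3}P^{1/3}$ for path length $P$. Hu et al. (2026) obtain upper bounds by reducing drift to misspecification. Lazzaretto et al. (2026) split the parameter into invariant and varying parts. Jin (2026) determines the regret for finite adaptive action sets as a function of their size. Here the action sets are unrestricted, and we study the dependence on the parameter set.

## 3 THE FRAMEWORK

### 3.1 PROBLEM SETUP

We use the protocol of [FG]. In round $t$ the environment, which knows the past, chooses a nonempty compact set $\mathcal A_t\subseteq\mathbb B$, a vector $\theta_t\in\mathbb B$ and a function $f_t:\mathcal A_t\to[-1,1]$. The agent sees $\mathcal A_t$, plays $a_t\in\mathcal A_t$, and observes $r_t\in[-1,1]$ with conditional mean $f_t(a_t)$. Its regret is

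$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\sup_{a\in\mathcal A_t}f_t(a)-f_t(a_t)\Big).$$

**Assumption 3.1.** *The sequence $(\theta_t)_{t\le T}$ belongs to a known class $\mathcal H\subseteq\mathbb B^T$. For a known $\zeta\ge0$, we have $|f_t(a)-\langle a,\theta_t\rangle|\le\zeta$ for all $t$ and $a\in\mathcal A_t$.*

We write $R_T(\mathcal H)$ for the minimax expected regret when $\zeta=0$.

### 3.2 SPECIFIC EXAMPLES

Let $\mathcal K\subseteq\mathbb B$ be nonempty and compact.

- The **stationary** class $\mathcal H_0(\mathcal K)$ consists of the constant sequences in $\mathcal K$.
- The **switching** class $\mathcal H_S(\mathcal K)$, for $0\le S<T$, consists of the sequences in $\mathcal K$ that change value at most $S$ times.
- The **drifting** class $\mathcal D_P(\mathcal K)$ consists of the sequences in $\mathcal K$ with $\sum_{t\ge2}\|\theta_t-\theta_{t-1}\|\le P$.

The first three examples of [FG] correspond to $\mathcal K=\mathbb B$.

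## 4 EXPONENTIAL WEIGHTS OVER QUOTIENT NETS

### 4.1 COVERING MODULO A SUBSPACE

**Definition 4.1** (Quotient net). *A $(k,\epsilon)$-net of a bounded class $\mathcal H$ consists of subspaces $V_1,\dots,V_T$, each of dimension less than $k$, and a finite set $\mathcal C\subset(\mathbb R^d)^T$. For every $(\theta_t)\in\mathcal H$ there must be some $(c_t)\in\mathcal C$ with*

$$\|P_{V_t^\perp}(\theta_t-c_t)\|\le\epsilon\quad\text{for all }t.$$

*The quotient entropy $h_k(\mathcal H,\epsilon)$ is the minimum of $\log|\mathcal C|$ over such nets.*

All members of $\mathcal H$ must use the same subspaces. The number $h_k$ is nonincreasing in $k$ and $\epsilon$, and it is either zero or at least $\log2$. Since $h_1\le\log N$ and $h_{d+1}=0$, we have $\Gamma\le d\log N$.

For a set $\mathcal K$, define $h_k(\mathcal K,\epsilon)$ using sequences of length one, and define $\Gamma$ and $\Psi_T$ by (2). These agree with the corresponding quantities for $\mathcal H_0(\mathcal K)$.

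When $\mathcal H\subseteq\mathbb B^T$, we may assume that $\|c_t\|\le1$. Indeed, projecting $c_t$ onto the convex set $V_t^\perp\cap\mathbb B$ does not increase the distances in the definition.

### 4.2 THE ALGORITHM

Let $J\ge0$ be the least integer with $h_{2^J}(\mathcal H,\epsilon)=0$. For $0\le j\le J$, fix a smallest $(2^j,\epsilon)$-net, with subspaces $V_t^j$ and centers $\mathcal C_j$. Thus $|\mathcal C_J|=1$ and $V_t^0=\{0\}$.

**The tree.** A node of level $j$ is a tuple $(c^J,\dots,c^j)\in\mathcal C_J\times\dots\times\mathcal C_j$. Its children append one element of $\mathcal C_{j-1}$. The root has level $J$ and the leaves have level $0$. For $1\le j\le J$, set

$$L_j=\sum_{l=j-1}^{J-1}h_{2^l}(\mathcal H,\epsilon),\qquad \eta_j=\min\Big\{1,\sqrt{L_j/(2^jT)}\Big\}.$$

There are $e^{L_j}$ nodes of level $j-1$.

Each node has a positive weight. Normalizing among siblings gives transition probabilities $q(v\mid u)$. Let $p(i\mid v)$ be the probability of descending from $v$ to leaf $i$, and let $p(i)=p(i\mid\text{root})$. We extend any scalar function $\phi$ on leaves to nodes by $\phi(v)=\sum_ip(i\mid v)\phi(i)$.

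**Estimates and bonuses.** Fix a round $t$. A leaf $i$ with last label $c^0$ recommends an action $a(i)\in\arg\max_{a\in\mathcal A_t}\langle a,c_t^0\rangle$. For each level $j\ge1$, put $x_i=P_{V_t^j}a(i)$ and $Q=\sum_ip(i)x_ix_i^\top$. Define

$$\kappa_j(i,i')=x_i^\top Q^+x_{i'},\qquad s_j(i)=\kappa_j(i,i),\qquad e_j(i)=a(i)-\sum_{i'}p(i')\kappa_j(i,i')a(i'),$$

$$\beta_j(i)=\epsilon\|e_j(i)\|+\zeta\Big(1+\sqrt{s_j(i)}\Big)+4\eta_j\big(\|e_j(i)\|^2+s_j(i)\big).$$

Call $i$ *tame* if $\sum_{j=1}^J\beta_j(i)\le1$. Set $b_j(i)=\beta_j(i)$ for tame leaves and $b_j(i)=0$ for the others. For a node $v$ of level $j$, let $U(v)=7\sum_{l=1}^jb_l(v)$, which lies in $[0,7]$.

After leaf $I$ is played, a node $u$ of level $j\ge1$ with last label $c^j$ forms the estimates

$$\hat f_u(i)=\begin{cases}\langle e_j(i),c_t^j\rangle+\kappa_j(i,I)\,r_t&\text{if }i\text{ is tame},\\ 1&\text{otherwise.}\end{cases}$$

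Let $\mathrm{clip}$ denote truncation to $[-1,1]$.

---
**Algorithm 1** Exponential weights over quotient nets

**Input:** $\mathcal H,T,\epsilon,\zeta$. Build the tree and set all weights to $1$.

**For** $t=1,\dots,T$:

1. Observe $\mathcal A_t$, draw $I\sim p$, play $a(I)$ and observe $r_t$.
2. For each node $u$ of level $j\ge1$ and each child $v$ of $u$, multiply the weight of $v$ by $e^{g(v)}$, where
$$g(v)=\mathrm{clip}\big(\eta_j(\hat f_u(v)+U(v))\big)+\eta_jb_j(v).$$
All quantities use the weights from the start of the round.

---

Like the algorithm of [FG], this procedure enumerates nets and is not computationally efficient in general.

### 4.3 COMPARISON WITH EXISTING ALGORITHMS

**Comparison with FGTS.LP and Linear EXP4.** These methods use one net and one learning rate. In Algorithm 1, a node of level $j$ assumes that the parameter is known outside $V_t^j$, so it estimates fewer than $2^j$ coordinates. All nodes of that level share the subspace and can use the same sample. The underlying least-squares estimator is that of Dani et al. (2007) and Bubeck et al. (2012).

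**Comparison with Chaining and Corralling.** Cesa-Bianchi et al. (2017) use trees of exponential weights whose levels correspond to accuracies. Our levels correspond to dimensions, at a single accuracy. Variance bonuses go back to Auer et al. (2002). Compensating a subordinate learner for insufficient sampling is an idea from Agarwal et al. (2017) and Foster et al. (2020).

## 5 MAIN RESULTS

**Theorem 5.1** (Upper bound). *Under Assumption 3.1, for every class $\mathcal H$ and every $\epsilon>0$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le C\Big(\sum_{j=0}^{J-1}\sqrt{2^j\,T\,h_{2^j}(\mathcal H,\epsilon)}+(J+1)T\epsilon+2^{J/2}T\zeta\Big).\tag{3}$$

*Consequently, $R_T(\mathcal H)\le C\ell\,\Psi_T(\mathcal H)$.*

Since $2^J\le2d$ and $h_k\le\log N$, summing a geometric series shows that (3) implies (1), with no logarithmic loss.

**Theorem 5.2** (Every stationary class). *For every nonempty compact $\mathcal K\subseteq\mathbb B$ and every $T\ge1$,*

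$$c\,\ell^{-3}\,\Psi_T(\mathcal K)-\sqrt T\ \le\ R_T(\mathcal H_0(\mathcal K))\ \le\ C\ell\,\Psi_T(\mathcal K).$$

*If $\mathcal K=-\mathcal K$, the term $-\sqrt T$ can be deleted.*

The constants depend on neither $d$ nor $\mathcal K$. Some additive term is necessary. For a unit vector $v$ and $\mathcal K=\{v/2,v\}$, the best action is always known, although $\Psi_T(\mathcal K)$ has order $\sqrt T$.

**Theorem 5.3** (Switching and drifting classes). *Let $\mathcal K\subseteq\mathbb B$ be nonempty and compact.*

1. *We have $R_T(\mathcal H_S(\mathcal K))\ge c\,\ell^{-7/2}\Psi_T(\mathcal H_S(\mathcal K))-\sqrt{(S+1)T}$. The last term can be deleted if $\mathcal K=-\mathcal K$.*
2. *If $\mathcal K$ is convex and $\mathcal K=-\mathcal K$, then $R_T(\mathcal D_P(\mathcal K))\ge c\,\ell^{-5}\Psi_T(\mathcal D_P(\mathcal K))-1$.*

### 5.1 IMPLICATIONS FOR LINEAR BANDIT VARIANTS

Let $1\le m,s\le d$, and let $V$ be a known $m$-dimensional subspace. All parameters below lie in $\mathbb B$.

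- **(a) Partly sparse.** The parameter is stationary and has at most $s$ nonzero entries outside its first $m$ coordinates.
- **(b) Switches in a subspace.** There are at most $S$ switches, and $\theta_t-\theta_1\in V$ for all $t$.
- **(c) Drift in a subspace.** The path length is at most $P$, and $\theta_t-\theta_1\in V$ for all $t$.
- **(d) Low rank.** The parameter is a stationary $n\times n$ matrix of rank at most $r$, where $1\le r\le n$. Here $d=n^2$ and the norm is the Frobenius norm.

**Corollary 5.4.** *For each of these classes, the minimax regret is $\widetilde\Theta(\min\{T,X\})$, where $X$ is the entry in the last column of Table 1.*

| Class | Bound (1) | Linear EXP4 on a net | Minimax rate |
|---|---|---|---|
| (a) | $\sqrt{(m+s)dT}$ | $\sqrt{(m+s)dT}$ | $m\sqrt T+\sqrt{sdT}$ |
| (b) | $d\sqrt T+\sqrt{dmST}$ | $d\sqrt T+\sqrt{dmST}$ | $d\sqrt T+m\sqrt{ST}$ |
| (c) | $d\sqrt T+\sqrt d\,(mPT^2)^{1/3}$ | $d\sqrt T+(dmPT^2)^{1/3}$ | $d\sqrt T+(m^2PT^2)^{1/3}$ |
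| (d) | $\sqrt{n^3rT}$ | $\sqrt{n^3rT}$ | $\sqrt{n^3rT}$ |

Table 1: Rates for $\zeta=0$, with logarithms omitted. Rows (a)–(c) improve both general upper bounds polynomially. In row (d) the contribution is the lower bound.

## 6 CONCLUSION AND FUTURE WORK

Quotient entropy improves the general theorem of [FG] and characterizes the minimax regret of every stationary parameter set, up to logarithms and an additive $\sqrt T$. The lower bound uses action sets that depend on past play, so it does not settle the problem for oblivious action sets. We also do not claim optimality of the $\zeta$ term for each class, or optimality for arbitrary time-varying classes such as the lifelong model of [FG]. Efficient implementations remain open.

## A PROOF OF THEOREM 5.1

We show that a node with a correct center competes with each of its children, once bonuses are added to their values. These comparisons telescope from a correct leaf to the root.

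Let $\mathbb E_t$ condition on everything before $I$ is drawn in round $t$, including the environment's choices. A node of level $j$ with last label $c^j$ is *valid in round $t$* if $\|P_{(V_t^j)^\perp}(\theta_t-c_t^j)\|\le\epsilon$.

**Lemma A.1** (Projection lemma). *For every level $j\ge1$ and leaf $i$, we have $e_j(i)\perp V_t^j$. Moreover,*

$$\sum_{i'}p(i')\kappa_j(i,i')^2=s_j(i),\qquad \sum_ip(i)s_j(i)\le2^j-1,\qquad \sum_ip(i)\|e_j(i)\|^2\le1.$$

*Proof.* All $p(i)$ are positive, so $x_i$ lies in the range of $Q$. Hence $P_{V_t^j}e_j(i)=x_i-QQ^+x_i=0$. The first identity follows from $Q^+QQ^+=Q^+$. The second sum equals $\operatorname{rank}Q$.

The map $\phi\mapsto\sum_{i'}p(i')\kappa_j(\cdot,i')\phi(i')$ is self-adjoint and idempotent on $L_2(p)$, so it is an orthogonal projection. Apply its complement to each coordinate of $a(\cdot)$ to get $\sum_ip(i)\|e_j(i)\|^2\le\sum_ip(i)\|a(i)\|^2\le1$. ∎

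It follows that

$$\sum_ip(i)\beta_j(i)\le\epsilon+\zeta(1+2^{j/2})+4\eta_j2^j.\tag{4}$$

Set $F(i)=f_t(a(i))$ for tame leaves and $F(i)=1$ for the others. For every node, let $G(v)=F(v)+U(v)$.

**Lemma A.2** (One round). *Let $u$ be a valid node of level $j\ge1$, let $v$ be a child of $u$, and write $\eta=\eta_j$. Then*

$$\mathbb E_te^{-g(v)}\le e^{-\eta G(v)+100\eta^2},\qquad \mathbb E_t\sum_{v'}q(v'\mid u)e^{g(v')}\le e^{\eta G(u)+100\eta^2}.$$

*Proof.* Put $z(i)=f_t(a(i))-\langle a(i),\theta_t\rangle$. For a tame leaf,

$$\mathbb E_t\hat f_u(i)-F(i)=\langle e_j(i),c_t^j-\theta_t\rangle+\sum_{i'}p(i')\kappa_j(i,i')z(i')-z(i).$$

By validity, Lemma A.1 and Cauchy–Schwarz, the absolute value is at most $\epsilon\|e_j(i)\|+\zeta(1+\sqrt{s_j(i)})$. Also $\mathbb E_t\hat f_u(i)^2\le2\|e_j(i)\|^2+2s_j(i)$. For any other leaf, the bias is $0$ and the second moment is $1$.

Let $y=\hat f_u(v)+U(v)$. Since $y^2\le2\hat f_u(v)^2+98$, Jensen's inequality gives

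$$|\mathbb E_ty-G(v)|+\eta\,\mathbb E_ty^2\le b_j(v)+100\eta.\tag{5}$$

For every real $x$ we have $e^{\pm\mathrm{clip}(x)}\le1\pm x+x^2$. The minus sign and (5) prove the first claim.

For the second, note that $e^{\mathrm{clip}(x)}\le e$ and that $e(e^b-1)\le6b$ for $b\in[0,1]$. Therefore

$$\mathbb E_te^{g(v)}\le1+\eta\mathbb E_ty+\eta^2\mathbb E_ty^2+6\eta b_j(v)\le1+\eta\big(G(v)+7b_j(v)\big)+100\eta^2.$$

The average of $G(v)+7b_j(v)$ under $q(\cdot\mid u)$ is $G(u)$. ∎

*Proof of Theorem 5.1.* First observe that

$$\sum_{j=1}^J\sqrt{2^jL_j}\le\sum_{l=0}^{J-1}\sqrt{h_{2^l}}\sum_{j=1}^{l+1}2^{j/2}\le5\sum_{l=0}^{J-1}\sqrt{2^lh_{2^l}}.\tag{6}$$

If some $L_j>2^jT$, then (3) follows from (6) and $\mathrm{Regret}(T)\le2T$. We may thus assume that $\eta_j=\sqrt{L_j/(2^jT)}$ for all $j$.

Restore the round subscripts, fix $j\ge1$, and write $\eta=\eta_j$. For a node $u$ of level $j$ and a child $v$, define

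$$X_v=\sum_{t:\,u\text{ valid}}\big(\eta G_t(v)-g_t(v)-100\eta^2\big),$$

$$Y_u=\sum_{t:\,u\text{ valid}}\Big(\log\sum_{v'}q_t(v'\mid u)e^{g_t(v')}-\eta G_t(u)-100\eta^2\Big).$$

Validity is determined before the draw, so Lemma A.2 gives $\mathbb Ee^{X_v}\le1$ and $\mathbb Ee^{Y_u}\le1$. By Jensen's inequality, $\mathbb E\max_vX_v\le L_j$ and $\mathbb E\max_uY_u\le L_j$, where the maxima range over the whole level.

At the end of the game, choose in each net a center that covers the realized sequence. This gives a possibly random path $u_J,\dots,u_0$ whose nodes are valid in every round. The total weight of the children of $u_j$ is at least the weight of $u_{j-1}$, so

$$\sum_tg_t(u_{j-1})\le L_j+\sum_t\log\sum_{v'}q_t(v'\mid u_j)e^{g_t(v')}.$$

Together with the bounds on $X_v$ and $Y_u$, this gives

$$\mathbb E\sum_t\big(G_t(u_{j-1})-G_t(u_j)\big)\le3L_j/\eta_j+200\eta_jT.\tag{7}$$

The leaf $u_0$ is greedy for a vector within $\epsilon$ of $\theta_t$. Thus $G_t(u_0)\ge\sup_af_t(a)-2\epsilon-2\zeta$. At the root, the leaves that are not tame have total probability at most $\sum_{j,i}p(i)\beta_j(i)$. Hence

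$$G_t(u_J)\le\mathbb E_tf_t(a_t)+9\sum_{j,i}p(i)\beta_j(i).$$

Summing (7) over $j$ and using (4), we obtain

$$\mathbb E[\mathrm{Regret}(T)]\le2T(\epsilon+\zeta)+\sum_{j=1}^J\Big(\frac{3L_j}{\eta_j}+(200+36\cdot2^j)\eta_jT+9T\epsilon+9T\zeta(1+2^{j/2})\Big).$$

The choice of $\eta_j$ and (6) prove (3).

Finally, let $\zeta=0$. If $\Gamma(\mathcal H,\epsilon)\ge T$, the regret is at most $2\sqrt{T\Gamma}$. Otherwise $J+1\le C\ell$, because $2^{J-1}\log2\le\Gamma$ when $J\ge1$. Each summand in (3) is at most $\sqrt{T\Gamma}$. Taking the infimum over $\epsilon$ finishes the proof. ∎

## B BOUNDS ON QUOTIENT ENTROPY

**Lemma B.1** (Sums). *For bounded classes $\mathcal G_1,\dots,\mathcal G_n$, their Minkowski sum satisfies $\Psi_T(\sum_i\mathcal G_i)\le\sqrt n\sum_i\Psi_T(\mathcal G_i)$.*

*Proof.* Take a $(\lceil k/n\rceil,\epsilon_i)$-net of each $\mathcal G_i$. Adding the centers and adding the subspaces gives a $(k,\sum_i\epsilon_i)$-net of the sum. Hence $\Gamma(\sum_i\mathcal G_i,\sum_i\epsilon_i)\le n\sum_i\Gamma(\mathcal G_i,\epsilon_i)$. Take square roots and optimize each $\epsilon_i$. ∎

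**Lemma B.2** (Orthogonal balls). *Suppose that $\mathcal K$ contains the centered balls of radius $\rho$ in $M$ mutually orthogonal subspaces of dimension $m$. Then $\Psi_T(\mathcal K)\ge\frac14\min\{T\rho,m\sqrt{MT}\}$.*

*Proof.* Let $k=\lceil Mm/4\rceil$ and $\dim V<k$. One of the subspaces, say $E$, has $\operatorname{tr}(P_EP_VP_E)\le m/4$. Thus $\|P_{V^\perp}x\|\ge\|x\|/\sqrt2$ on a subspace of $E$ of dimension at least $m/2$. So $P_{V^\perp}\mathcal K$ contains a ball of that dimension and radius $\rho/\sqrt2$.

Comparing volumes gives $h_k(\mathcal K,\rho/4)\ge m/2$, and therefore $\Gamma(\mathcal K,\rho/4)\ge Mm^2/8$. Now consider $\epsilon\le\rho/4$ and $\epsilon>\rho/4$ in (2). ∎

*Upper bounds in Corollary 5.4.* Monotonicity gives $\Gamma\le\max\{m\,h_1,\ d\,h_{m+1}\}$. We also use that a $q$-dimensional unit ball has an $\epsilon$-net of size at most $(1+2/\epsilon)^q$. Take $\epsilon=1/T$ except in (c).

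(a) Enumerating supports gives $h_1=\widetilde O(m+s)$. Discarding the first $m$ coordinates gives $h_{m+1}=\widetilde O(s)$. Hence $\Gamma=\widetilde O(m^2+sd)$.

(b) Cover $\theta_1$, the switching times, and the values of $\theta_t-\theta_1$. This gives $h_1=\widetilde O(d+Sm)$. Discarding $V$ gives $h_{m+1}=\widetilde O(d)$. Hence $\Gamma=\widetilde O(d^2+Sm^2)$.

(c) Hold the sequence constant until its accumulated length reaches the next multiple of $\epsilon$. This approximates it within $\epsilon$ using at most $P/\epsilon$ switches. Apply the calculation in (b) with $\epsilon=\max\{1/T,(m^2P/T)^{1/3}\}$.

(d) Covering the factors of a singular value decomposition gives $h_1=\widetilde O(nr)$. Hence $\Gamma=\widetilde O(n^3r)$.

Theorem 5.1 completes each case. ∎

## C LOWER BOUNDS

All rewards in this section take values in $\{-1,1\}$. We say that regret $X$ is *forced* if there are a prior on $\mathcal K$ and a rule choosing action sets from past actions and rewards, under which every agent has expected regret at least $X$. This implies $R_T(\mathcal H_0(\mathcal K))\ge X$.

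Fix $k$ and $\epsilon$, and suppose that $h=h_k(\mathcal K,\epsilon)>0$. In particular, $\epsilon<1$.

### C.1 SMALL ENTROPY

**Lemma C.1.** *If $k\ge2$ or $\mathcal K=-\mathcal K$, then regret $\frac1{16}\min\{T\epsilon,\sqrt{kT}\}$ is forced.*

*Proof.* Put $\Delta=\frac14\min\{\epsilon,\sqrt{k/T}\}$. Since $h>0$, every subspace of dimension less than $k$ is at distance more than $\epsilon$ from some point of $\mathcal K$.

Suppose that $k\ge2$. Choose $\theta^1,\dots,\theta^k\in\mathcal K$ spanning a parallelepiped of maximal volume. Each is at distance more than $\epsilon$ from the span of the others, since otherwise it could be replaced to increase the volume. Hence there are actions $a^1,\dots,a^k\in\mathbb B$ with $\langle a^i,\theta^j\rangle=\Delta\mathbf 1\{i=j\}$.

Offer these actions in every round and use the uniform prior. We follow the argument of Auer et al. (2002). Let $N_j$ count the plays of $a^j$, and let $\mathbb E_0$ refer to fair-coin rewards. The divergence $\mathrm{KL}(\text{fair coin}\,\|\,\text{coin of mean }\Delta)$ is at most $\Delta^2$. Pinsker's inequality gives

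$$\mathbb E_jN_j\le\mathbb E_0N_j+T\Delta\sqrt{\mathbb E_0N_j/2}.$$

The average over $j$ is at most $T/k+T\Delta\sqrt{T/(2k)}\le3T/4$. The regret is therefore at least $T\Delta/4$.

If $k=1$ and $\mathcal K=-\mathcal K$, use parameters $\pm\theta$ with $\|\theta\|>\epsilon$, and actions $\pm a$ with $\langle a,\theta\rangle=\Delta$. The same comparison bounds the average number of optimal plays by $T/2+T\Delta\sqrt{T/2}\le3T/4$. ∎

### C.2 LARGE ENTROPY

In this subsection, assume that

$$\epsilon\ge1/T,\qquad k\le T,\qquad h\ge10^6\ell^2,\tag{8}$$

and set $\delta=1/(1024\ell)$ and $\gamma=h/(2\ell^2)$.

We first rescale $\mathcal K$ so that its entropy appears in sets of bounded diameter. We then extract a few blocks that stay high-dimensional under limited information. Finally, we choose action sets that hide which block contains the parameter. The last step is reminiscent of stochastic localization (Eldan, 2013) and of the constrained walks of Lovett and Meka (2012). No result from those works is used.

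Call a finite set *$W$-separated* if $\|P_{W^\perp}(x-x')\|>1/8$ for all distinct points $x,x'$ in it.

**Lemma C.2** (Rescaling). *There is a matrix $B$ with $\|B\|\le1/\epsilon$ and the following property. For every subspace $W$ with $\dim W<k/\ell$, the set $B\mathcal K$ contains a $W$-separated set of diameter at most $1$ and size at least $e^{h/\ell}$.*

*Proof.* Suppose not, and let $n=\lceil\log_2(2/\epsilon)\rceil\le\ell$. For $s=0,\dots,n$, we construct a matrix $B_s$ with $\|B_s\|\le2^{s-1}$ and a partition of $\mathcal K$. The image of each piece under $B_s$ will have diameter at most $1$. Start with $B_0=\frac12\mathrm{Id}$ and a single piece.

For $s<n$ we have $\|B_s\|\le2^{n-2}\le1/\epsilon$. So the property fails for $B_s$ at some subspace $W_s$ with $\dim W_s<k/\ell$. Take a maximal $W_s$-separated subset of the image of each piece. It splits that piece into fewer than $e^{h/\ell}$ parts, whose images under $P_{W_s^\perp}B_s$ have diameter at most $1/4$. Define

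$$B_{s+1}=\big(\tfrac12P_{W_s}+2P_{W_s^\perp}\big)B_s.$$

Under $B_{s+1}$, each new piece has squared diameter at most $\frac14+4\cdot\frac1{16}\le1$.

Now let $V=W_0+\dots+W_{n-1}$, so $\dim V<k$. Since $B_{s+1}=2B_s-\frac32P_{W_s}B_s$, we have $P_{V^\perp}B_n=2^{n-1}P_{V^\perp}$. Every final piece thus has diameter at most $2^{1-n}\le\epsilon$ after projection onto $V^\perp$. There are fewer than $e^h$ pieces, which contradicts the definition of $h$. ∎

**Lemma C.3** (One block). *Let $\mathcal X$ be a $W$-separated set of diameter at most $1$ and size at least $e^{h/\ell}$. At least one of the following holds.*

1. *For every affine subspace $A$ of dimension at most $2^{\ell-1}$, the fraction of $x\in\mathcal X$ with $\operatorname{dist}(x,A)^2\le\delta$ is less than $e^{-\gamma}$.*
2. *There are a nonempty $\mathcal X'\subseteq\mathcal X$ and a subspace $E\subseteq W^\perp$ of dimension $m\ge128/\delta$ with the following property. For every affine $A\subseteq E$ of dimension at most $\lceil m/2\rceil$, the fraction of $x\in\mathcal X'$ with $\operatorname{dist}(P_Ex,A)^2\le\delta$ is less than $e^{-\gamma}$.*

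*Proof.* Call $s\in\{1,\dots,\ell\}$ *feasible* if some affine subspace of $W^\perp$, of dimension at most $2^{\ell-s}$, is within squared distance $s\delta$ of at least $e^{-s\gamma}|\mathcal X|$ points of $P_{W^\perp}\mathcal X$. If $s=1$ is not feasible, then alternative 1 follows by projecting $A$ onto $W^\perp$.

Otherwise, take the largest feasible $s$. Write its affine subspace as $o+E$ with $o\perp E$. Let $m=\dim E$, and let $\mathcal X'\subseteq\mathcal X$ be the corresponding set of points. Then $|\mathcal X'|\ge e^{h/\ell-\ell\gamma}=e^{h/(2\ell)}$.

Since $\sqrt{s\delta}\le1/32$, the projections of these points onto $E$ are more than $1/16$ apart. They have diameter at most $1$, so comparing volumes gives $|\mathcal X'|\le33^m$. By (8),

$$m\ge h/(7\ell)\ge128/\delta.$$

In particular $s<\ell$, and $\lceil m/2\rceil\le2^{\ell-s-1}$.

If $x\in\mathcal X'$ satisfies $\operatorname{dist}(P_Ex,A)^2\le\delta$, then Pythagoras gives $\operatorname{dist}(P_{W^\perp}x,o+A)^2\le(s+1)\delta$. Since $s+1$ is not feasible, there are fewer than $e^{-(s+1)\gamma}|\mathcal X|\le e^{-\gamma}|\mathcal X'|$ such points. ∎

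**Lemma C.4** (A prior that stays spread out). *There are a number $D\ge\delta k/(128\ell)$, finite sets $\mathcal X_1,\dots,\mathcal X_M\subseteq B\mathcal K$ of diameter at most $1$ with $M\le D$, and a probability vector $w$ with the following property.*

*Let $\mu_i$ be uniform on $\mathcal X_i$, and let $\nu_1,\dots,\nu_M$ satisfy $\sum_iw_i\mathrm{KL}(\nu_i\|\mu_i)\le\gamma/8$. Draw $I\sim w$ and $x\sim\nu_I$. Put $\xi=x-\bar x_I$, where $\bar x_i$ is the mean of $\nu_i$. Then every subspace $Z$ with $\dim Z\le2D$ satisfies*

$$\mathbb E\|P_{Z^\perp}\xi\|^2\ge\delta/16.$$

*Proof.* Data processing gives $\nu(\mathcal E)\log(1/\mu(\mathcal E))\le\mathrm{KL}(\nu\|\mu)+\log2$ for every event $\mathcal E$. Therefore

$$\mu(\mathcal E)\le e^{-\gamma}\ \text{ and }\ \mathrm{KL}(\nu\|\mu)\le\gamma/4\quad\Longrightarrow\quad\nu(\mathcal E)\le1/2.\tag{9}$$

Start with $W=\{0\}$. While $\dim W<k/\ell$, apply Lemmas C.2 and C.3. If alternative 1 ever holds, use that single set, with $M=1$ and $D=2^{\ell-2}\ge T\ge k$. Applying (9) with $A=\bar x_1+Z$ proves the claim in this case.

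Otherwise, each step gives a set $\mathcal X_i$ and a subspace $E_i$ of dimension $m_i$ as in alternative 2, and we replace $W$ by $W\oplus E_i$. At termination, the $E_i$ are mutually orthogonal and $K=\sum_im_i\ge k/\ell$. Set $w_i=m_i/K$ and $D=\delta K/128$. Since each $m_i\ge128/\delta$, we have $M\le D$.

Call $i$ *good* if $\mathrm{KL}(\nu_i\|\mu_i)\le\gamma/4$. The good indices have total weight at least $1/2$. For a good $i$, let $\lambda_{i,1}\ge\dots\ge\lambda_{i,m_i}$ be the eigenvalues of the covariance of $P_{E_i}x$ under $\nu_i$, with orthonormal eigenvectors $v_{i,l}\in E_i$. Apply (9) to the affine subspace through the mean in the directions of the first $\lceil m_i/2\rceil$ eigenvectors. This gives

$$\sum_{l>\lceil m_i/2\rceil}\lambda_{i,l}\ge\delta/2.$$

The sum has at most $m_i/2$ terms, so $\lambda_{i,l}\ge\delta/m_i$ for $l\le\lceil m_i/2\rceil$.

Consider the pairs $(i,l)$ with $i$ good and $l\le\lceil m_i/2\rceil$. Their number $n$ is at least $K/4$. Define

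$$\phi_{i,l}=\frac{\mathbf 1\{I=i\}\langle v_{i,l},\xi\rangle}{\sqrt{w_i\lambda_{i,l}}},\qquad z=\frac1{\sqrt n}\sum_{(i,l)}\phi_{i,l}\,v_{i,l}.$$

The vectors $v_{i,l}$ are orthonormal, and the variables $\phi_{i,l}$ are orthonormal in $L_2$. Hence $\mathbb E\|z\|^2=1$ and $\mathbb E\|P_Zz\|^2\le\dim Z/n\le\delta/16$. Moreover,

$$\mathbb E\langle z,\xi\rangle=\frac1{\sqrt n}\sum_{(i,l)}\sqrt{w_i\lambda_{i,l}}\ge\sqrt{n\delta/K}\ge\sqrt\delta/2.$$

On the other hand, $\|\xi\|\le1$. Splitting the inner product along $Z$ and $Z^\perp$ and using Cauchy–Schwarz gives

$$\mathbb E\langle z,\xi\rangle\le\sqrt\delta/4+\big(\mathbb E\|P_{Z^\perp}\xi\|^2\big)^{1/2}.$$

The last two inequalities prove the claim. ∎

**Lemma C.5** (The adversary). *Under (8), regret $c\,\ell^{-3}\min\{T\epsilon,\sqrt{Tkh}\}$ is forced.*

*Proof.* Draw $I\sim w$ and $x\sim\mu_I$, and let $\theta\in\mathcal K$ be a fixed preimage of $x$ under $B$. Put $\alpha=\min\{\epsilon,\sqrt{\gamma D/(16T)}\}$.

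*The action sets.* Before round $t$, let $\nu_{i,t}$ be the posterior law of $x$ given $I=i$, and let $\bar x_{i,t}$ be its mean. The matrix $\Sigma_t=\sum_iw_i\operatorname{Cov}(\nu_{i,t})$ has trace at most $1$. Let $Z_t$ be spanned by the $M$ means and by the eigenvectors of $\Sigma_t$ with eigenvalue greater than $1/D$. Then $\dim Z_t\le2D$. Offer

$$\mathcal A_t=\{\alpha B^\top u:\ u\perp Z_t,\ \|u\|\le1\}\subseteq\mathbb B.$$

This set depends only on past actions and rewards. The action indexed by $u$ has mean reward $\alpha\langle u,x\rangle$.

*The block stays hidden.* The agent's choice $u_t$ is orthogonal to every $\bar x_{i,t}$. Given the past, the action and $I=i$, the reward is therefore a fair coin for every $i$. It follows that the posterior of $I$ always equals $w$, and that the agent's expected reward is zero.

*Information accumulates slowly.* Let $\mathcal I_t=\sum_iw_i\mathrm{KL}(\nu_{i,t}\|\mu_i)$. This is the divergence of the posterior of $(I,x)$ from its prior. Its expectation is thus the mutual information between $(I,x)$ and the past. A coin of mean $y$ has divergence at most $y^2$ from a fair coin, so the chain rule gives

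$$\mathbb E\,\mathcal I_t\le\sum_{s<t}\alpha^2\,\mathbb E\langle u_s,x\rangle^2=\alpha^2\sum_{s<t}\mathbb E[u_s^\top\Sigma_su_s]\le\frac{T\alpha^2}D\le\frac\gamma{16}.$$

Hence $\mathcal I_t\le\gamma/8$ with probability at least $1/2$.

*The optimal reward stays large.* Put $\xi_t=x-\bar x_{I,t}$. Since $\bar x_{I,t}\in Z_t$ and $\|\xi_t\|\le1$, the optimal mean reward is

$$\alpha\|P_{Z_t^\perp}x\|=\alpha\|P_{Z_t^\perp}\xi_t\|\ge\alpha\|P_{Z_t^\perp}\xi_t\|^2.$$

Apply Lemma C.4 conditionally on the past. The expected regret in each round is at least $\alpha\delta/32$. Since $\gamma D\ge c\,hk/\ell^4$ and $\delta=1/(1024\ell)$, summing over rounds proves the lemma. ∎

### C.3 PROOFS OF THE LOWER BOUNDS IN SECTION 5

*Proof of Theorem 5.2.* The upper bound is Theorem 5.1. For the lower bound, assume that $\Psi=\Psi_T(\mathcal K)>0$ and take $\epsilon=\Psi/(2T)$. By (2), $\sqrt{T\Gamma(\mathcal K,\epsilon)}\ge\Psi/2$. So there is a $k$ such that $h=h_k(\mathcal K,\epsilon)$ satisfies

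$$\min\{T\epsilon,\sqrt{Tkh}\}=\Psi/2.$$

If (8) holds, apply Lemma C.5. Otherwise, either $h<10^6\ell^2$ or $T\epsilon\le\sqrt{kT}$. In both cases,

$$\Psi/2\le10^3\ell\,\min\{T\epsilon,\sqrt{kT}\}.$$

Lemma C.1 then applies, unless $k=1$ and $\mathcal K$ is not symmetric. In that remaining case $\Psi\le2000\,\ell\sqrt T$, and the stated lower bound is nonpositive for small enough $c$. ∎

*Proof of Theorem 5.3(1).* Let $n=\lfloor T/(S+1)\rfloor$. Run $S+1$ independent copies of the preceding construction, each with horizon $n$. In any leftover rounds, keep the last parameter and offer $\{0\}$. Earlier copies carry no information about later ones, so

$$R_T(\mathcal H_S(\mathcal K))\ge(S+1)\big(c\,\ell^{-3}\Psi_n(\mathcal K)-\sqrt n\big).\tag{10}$$

The term $\sqrt n$ is absent when $\mathcal K$ is symmetric.

A $(k,\epsilon)$-net of $\mathcal K$ with $N\ge2$ centers gives one of $\mathcal H_S(\mathcal K)$ with at most $(TN)^{S+1}\le N^{\ell(S+1)}$ centers. A net with one center gives a net with one center. Thus $\Gamma(\mathcal H_S(\mathcal K),\epsilon)\le\ell(S+1)\Gamma(\mathcal K,\epsilon)$. Since $T\le2(S+1)n$,

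$$\Psi_T(\mathcal H_S(\mathcal K))\le2\sqrt\ell\,(S+1)\Psi_n(\mathcal K).$$

Combine this with (10). ∎

*Proof of Theorem 5.3(2).* Take a sequence in $\mathcal D_P(\mathcal K)$, and let $\sigma_t$ be its length up to round $t$. For $0\le l\le\ell$, let $\pi_l(t)$ be the first round $s$ with $\lfloor2^l\sigma_s\rfloor=\lfloor2^l\sigma_t\rfloor$. Then

$$\theta_t=\theta_{\pi_0(t)}+\sum_{l=1}^{\ell}\big(\theta_{\pi_l(t)}-\theta_{\pi_{l-1}(t)}\big)+\big(\theta_t-\theta_{\pi_\ell(t)}\big).$$

The last term has norm at most $1/T$. Number the other terms $0,\dots,\ell$. By convexity and symmetry, term $l$ lies in $\mathcal K_l=2\mathcal K\cap2^{1-l}\mathbb B$. It switches at most $S_l=\min\{T-1,\lfloor2^lP\rfloor\}$ times.

Let $\mathcal G_l=\mathcal H_{S_l}(\mathcal K_l/4)$. The set $\mathcal K_l/4$ is symmetric, lies in $\mathcal K$, and has diameter at most $2^{-l}$. Hence $\mathcal G_l\subseteq\mathcal D_P(\mathcal K)$. Conversely, the decomposition puts every member of $\mathcal D_P(\mathcal K)$ within $1/T$ of $\sum_l4\mathcal G_l$.

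Rescaling nets gives $\Psi_T(4\mathcal G_l)\le4\Psi_T(\mathcal G_l)$. Lemma B.1 and part 1 now give

$$\Psi_T(\mathcal D_P(\mathcal K))\le1+4(\ell+1)^{3/2}\max_l\Psi_T(\mathcal G_l)\le1+C\ell^5R_T(\mathcal D_P(\mathcal K)).\qquad∎$$

*Lower bounds in Corollary 5.4.* Apply Lemma B.2 with the symmetric forms of Theorem 5.2 and (10).

(a) The set contains an $m$-dimensional unit ball. It also contains $\lfloor d/s\rfloor$ orthogonal $s$-dimensional unit balls.

(b) The class contains $\mathcal H_0(\mathbb B)$ and $\mathcal H_S(V\cap\mathbb B)$.

(c) The class contains $\mathcal H_0(\mathbb B)$. For $P>0$, it also contains $\mathcal H_S(V\cap\rho\mathbb B)$, where $\rho=\min\{1,(m^2P/T)^{1/3}\}$ and $S=\min\{T-1,\lfloor P/(2\rho)\rfloor\}$. The latter class has minimax regret $\widetilde\Omega(\min\{T\rho,m\sqrt{(S+1)T}\})=\widetilde\Omega(T\rho)$.

(d) Matrices supported on disjoint groups of $r$ rows give $\lfloor n/r\rfloor$ orthogonal unit balls of dimension $nr$. ∎
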